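# Sharp Limits on the Number of Source Atoms in Optimal Transport Confidence Regions for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets can be built by transporting a discrete source distribution to a bootstrap distribution. On the real line, Valvason, del Barrio and Sperlich bound the non-coverage simultaneously for all sources, whatever their number $M$ of atoms. We determine how far this guarantee extends to $\mathbb R^d$. We consider the mean of $n$ normal observations in dimension $2\le d=n^{o(1)}$, regions that are unions of transport cells, and enough replicates to make the Monte Carlo error negligible. The worst-case non-coverage over data-driven sources passes from the nominal $\alpha$ to one at
$$\log M\sim n\min\Big\{H,\ \frac{\log n}{2d}\Big\},$$
where $H\approx1.305$ is the entropy of the Poisson law with mean one. Below the critical dimension $\log n/(2H)$ we find the exact profile of the transition. Above it, coverage is lost long before the source can resolve individual bootstrap values, because the bootstrap distribution is nearly a lattice distribution in a data-dependent direction.

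## 1 Introduction

The coverage of a confidence set has to survive the choice of its tuning parameters. When they are chosen from the same data, the natural safeguard is a bound that holds for all choices at once.

Optimal transport (OT) provides confidence sets with a very rich tuning parameter. Valvason, del Barrio and Sperlich (2026), henceforth VBS, couple a source $Q$ with $M$ atoms to the empirical law of $m$ bootstrap replicates. They keep the image of a set of atoms of mass at least $1-\alpha$, and they select $Q$ from the data. On the line, their Proposition 3.1 and Remark 3.6 bound the sampling probability outside this image, with probability $1-\delta$ and for every $Q$, by
$$\alpha+2\sqrt{\frac{\log(2/\delta)}{2m}}+2\sup_x|F_n(x)-F_n^*(x)|.\tag{1.1}$$
Here $F_n$ and $F_n^*$ are the sampling and bootstrap distribution functions. The number of atoms does not appear, since an interval has only two endpoints. The last section of VBS asks for a theory in $\mathbb R^d$.

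In $\mathbb R^d$ the image is a union of up to $M$ convex cells. The analogue of the second term in (1.1) can be removed by increasing $m$. The analogue of the third cannot, and it becomes large for two different reasons.

- **Few likely values.** Most of the bootstrap mass lies on about $e^{nH}$ points. A source of this size can give each point its own cell.
- **A hidden lattice.** In some direction, suitably rescaled residuals are all close to integers, and so are most bootstrap sums. About $\exp\{n\log n/(2d)\}$ parallel cells suffice to exploit this.

For normal data with $d=n^{o(1)}$, we prove that no arrangement of cells causes failure earlier, to first order in $\log M$. Every cell may have its own data-dependent position and shape. We therefore need a deviation bound that survives a union over roughly $M^d$ sets. We obtain one of order $\exp\{-(\frac12-\varepsilon)n\log n\}$, and its constant $\frac12$ matches the lattice construction.

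**Related Works.** Multivariate transport regions go back to Chernozhukov et al. (2017) and Hallin et al. (2021). Normal approximations on convex sets (Bentkus, 2003; Fang and Koike, 2024) have polynomial rates, so summing them over cells handles only polynomial $M$. Hall (1992, Appendix I) discusses the number and size of the bootstrap atoms. Lugosi and Nobel (1996) control empirical measures on data-driven partitions. Their type of argument handles our Monte Carlo error, but it does not apply to the exponentially many dependent atoms of the bootstrap law.

The proofs borrow several ideas. Fine-scale limits for random signed sums, with moments organized by rank, appear in number partitioning (Borgs et al., 2001, 2009). Our count of integer vectors in a random span follows Odlyzko (1988). It uses an anti-concentration inequality of the type due to Halász (1977); see also Ferber et al. (2022). The lattice construction is related to the Diophantine argument of Csörgő and Totik (1983) for empirical characteristic functions. The contribution here is the sharp bound over all data-dependent convex cells and the resulting phase transition in the dimension.

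Section 2 defines the regions. Section 3 states the main theorem and proves its upper bound. Section 4 constructs sources that attain it, and Section 5 concludes. Lemmas are proved in the Appendix.

## 2 The Statistical Problem and Its Transport Regions

### 2.1 Transport from a Discrete Source

Distinct sites $x_1,\dots,x_k\in\mathbb R^d$ and numbers $\psi_1,\dots,\psi_k$ define a *Laguerre diagram* with cells
$$L_i=\Big\{y:\ \langle x_i,y\rangle-\psi_i=\max_j\big(\langle x_j,y\rangle-\psi_j\big)\Big\}.$$
The cells are closed and convex, with disjoint interiors.

Let $Q=\sum_iq_i\delta_{x_i}$ with all $q_i>0$, and let $\hat P$ have finite support. By Kantorovich duality, a coupling of $Q$ and $\hat P$ is optimal for the quadratic cost if and only if, for some $\psi$, it sends each $x_i$ into $L_i$. Then $L_i=\partial\hat\varphi(x_i)$, where the potential $\hat\varphi$ is the Legendre transform of the maximum above.

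Fix $\alpha\in(0,1)$. As in VBS, a set $\mathcal C$ of atoms is *admissible* if $Q(\mathcal C)\ge1-\alpha$. Its *OT region* is
$$\mathcal J=\partial\hat\varphi(\mathcal C)=\bigcup_{x_i\in\mathcal C}L_i ,$$
and it satisfies $\hat P(\mathcal J)\ge1-\alpha$. Let $\mathfrak J_M$ be the family of all OT regions from sources with at most $M$ atoms.

**Lemma 2.1 (Realization).** *Let $A$ be a union of cells of a Laguerre diagram with at most $M$ sites. If $\hat P(A)>1-\alpha$, then $A$ contains a member of $\mathfrak J_M$ whose source has the same sites.*

We mostly apply this to slabs. Let $\xi\ne0$, and let $U\subset\mathbb R$ consist of $k$ disjoint compact intervals, possibly points, with endpoints $\tau_1\le\dots\le\tau_{2k}$. Then
$$\{y:\langle\xi,y\rangle\in U\}\tag{2.1}$$
is the union of the odd cells for the $2k+1$ sites $x_i=i\xi$ and weights $\psi_i=\tau_1+\dots+\tau_i$, $0\le i\le2k$.

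**Remark 2.1.** On the line, VBS also take a convex hull, which changes nothing when $\mathcal C$ consists of consecutive atoms. We take no hull, as is usual for multivariate transport regions. With a hull, only one convex set is involved and the obstructions below disappear. We also do not require the sources to converge as $M\to\infty$; the proof of (1.1) does not use this.

### 2.2 Bootstrap Regions and Their Coverage

Let $X_1,\dots,X_n$ be i.i.d. with mean $\theta_0$, and let $P_n$ be the law of $\sqrt n(\bar X-\theta_0)$. A resample is described by its centred counts, a vector in
$$\mathcal U=\Big\{u\in\mathbb Z^n:\ u_i\ge-1,\ \sum_iu_i=0\Big\},\qquad \#\,\mathcal U\le4^n.$$
The bootstrap law is
$$P_n^*=\sum_{u\in\mathcal U}w(u)\,\delta_{S(u)},\qquad w(u)=\frac{n!}{n^n\prod_i(u_i+1)!},\qquad S(u)=\frac1{\sqrt n}\sum_iu_iX_i .$$
The target $\hat P$ is the empirical law of $m$ draws from $P_n^*$. We write $m=\infty$ for $\hat P=P_n^*$.

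A region $\mathcal J$ gives the confidence set $\bar X-n^{-1/2}\mathcal J$. The multivariate version of the quantity bounded in (1.1) is
$$\overline\pi_n(M)=\sup_{\mathcal J\in\mathfrak J_M}P_n(\mathcal J^c).$$
Statements about such suprema are in outer probability.

An *invariant rule* selects $\hat{\mathcal J}\in\mathfrak J_M$ using only the residuals $X_i-\bar X$ and the resampling counts. For normal data these are independent of $\bar X$. The actual non-coverage probability of an invariant rule is therefore $\mathbb E[P_n(\hat{\mathcal J}^c)]$.

## 3 Coverage of Empirical Transport Regions

**Assumptions.** All limits are taken as $n\to\infty$, and $d,M,m$ may depend on $n$. The following assumptions hold throughout.

**A1 (Model).** The $X_i$ are $\mathcal N(\theta_0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ invertible, $d\ge2$ and $\log d=o(\log n)$.

**A2 (Replicates).** We have $M\ge3$. Either $m=\infty$, or $m\to\infty$ and $dM\log m=o(m)$.

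Invertible linear maps preserve Laguerre diagrams, and none of our rules uses $\Sigma$. We may thus take $\theta_0=0$ and $\Sigma=I$, so that $P_n=\gamma:=\mathcal N(0,I)$. We write $\phi_h$ for the density of $\mathcal N(0,h^2I)$, $\Phi$ for the standard normal distribution function, and $|K|$ for volume.

### 3.1 Asymptotic Non-Coverage

For a Poisson variable $\zeta$ with mean one, put
$$H=1+\mathbb E\log\zeta!\approx1.305,\qquad V=\operatorname{Var}(\log\zeta!)-\operatorname{Cov}(\log\zeta!,\zeta)^2\approx0.117 .$$
Let $\alpha(t)=\min\{1,\alpha/\Phi(-t)\}$, so that $\alpha(-\infty)=\alpha$ and $\alpha(\infty)=1$. We use the scaling
$$\frac{\log M-nH}{\sqrt{nV}}\longrightarrow t\in[-\infty,\infty].\tag{3.1}$$

**Theorem 3.1 (Worst-Case Non-Coverage).** *Assume A1 and A2.*

1. *If $\limsup\frac{2d\log M}{n\log n}<1$ and (3.1) holds, then $\overline\pi_n(M)\to\alpha(t)$ in probability.*
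2. *If $\liminf\frac{2d\log M}{n\log n}>1$, then $\overline\pi_n(M)\to1$ in probability.*

*In each case, the actual non-coverage of some invariant rule converges to the stated limit, and no invariant rule exceeds it asymptotically.*

**Corollary 3.1 (Threshold).** *Assume A1 and A2, and let $\ell_n=n\min\{H,\log n/(2d)\}$. In probability, $\overline\pi_n(M)\to\alpha$ if $\limsup\ell_n^{-1}\log M<1$, and $\overline\pi_n(M)\to1$ if $\liminf\ell_n^{-1}\log M>1$.*

The upper bound in the theorem is proved at the end of this section. The lower bounds are Propositions 4.1 and 4.2. The first claim of the corollary is part 1 with $t=-\infty$. For the second, split the sequence according to which term attains the minimum, and apply Proposition 4.1 with $t=\infty$ or Proposition 4.2.

### 3.2 Small-Scale Bounds

Define the regular resamples by
$$\mathcal U_0=\Big\{u\in\mathcal U:\ \|u\|_\infty\le\log n,\ \big|\|u\|^2/n-1\big|\le n^{-1/4}\Big\}.$$

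**Lemma 3.1 (Weights and Replicates).**

(a) *$w(\mathcal U_0)\to1$.*

(b) *Under $w$, the variable $(-\log w(u)-nH)/\sqrt{nV}$ is asymptotically standard normal.*

(c) *$\sup_A|\hat P(A)-P_n^*(A)|\to0$ in probability, where $A$ ranges over unions of cells of Laguerre diagrams with at most $M$ sites.*

Fix $\varepsilon\in(0,1/10)$ and set
$$h=\exp(-n^{1-\varepsilon/2}),\qquad r=2\lceil n^{1-\varepsilon}\rceil .$$
For a non-random $\mathcal A\subset\mathcal U_0$, let
$$\mu=\sum_{u\in\mathcal A}w(u)\delta_{S(u)},\qquad p=w(\mathcal A),\qquad \nu=\mu*\phi_h .$$
We identify $\nu$ with its density. We first compare $\nu$ with $p\gamma$, and then $\mu$ with $\nu$.

**Lemma 3.2 (Coarse Scale).** *We have $\|\nu-p\phi_1\|_1=o_{\mathbb P}(1)$ and $\|\nu\|_\infty=O_{\mathbb P}(1)$.*

The second comparison depends on linear relations among resamples. For linearly independent $\mathbf b=(b_1,\dots,b_j)\in\mathcal U^j$, let $w(\mathbf b)=\prod_iw(b_i)$ and
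$$\Lambda(\mathbf b)=\Big\{c\in\mathbb Q^j:\ \sum_ic_ib_i\in\mathcal U\Big\}.$$
Say that $\mathbf b$ has property $\mathcal R(D,l)$ if some $D\times j$ matrix with rows in $\Lambda(\mathbf b)$ has $l$ invertible $D\times D$ submatrices on disjoint sets of columns. In particular, $\mathcal R(1,l)$ says that some $c\in\Lambda(\mathbf b)$ has at least $l$ nonzero coordinates.

**Lemma 3.3 (Linear Relations).** *For all large $n$ and all $j\le r$:*

(a) *For $D,l\ge1$, the $j$-tuples with property $\mathcal R(D,l)$ have total weight at most*
$$\big(16\,l^{-(1-r/n)/2}\big)^{nD}.$$

(b) *Suppose $\mathcal R(D+1,l)$ fails, where $D\ge0$, and put $q=l(D+1)$. Then there are at most $D$ vectors in $\Lambda(\mathbf b)$ such that every $c\in\Lambda(\mathbf b)$ differs from some vector in their span in at most $q$ coordinates. Moreover, $\#\Lambda(\mathbf b)\le(n+1)^{3q}$.*

**Proposition 3.1 (Moment Bound).** *Suppose $w\le a$ on $\mathcal A$, where $a>0$. For all large $n$ and every non-random Borel set $B$ of finite volume $v\ge a\exp(n^{2\varepsilon})$,*
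$$\mathbb E\big[(\mu(B)-\nu(B))^r\big]\le v^r\exp\big\{-(\tfrac12-2\varepsilon)\,n\log n\big\}.$$

*Proof.* Put $g=1_B-1_B*\phi_h$. Then $\|g\|_\infty\le1$, $\|g\|_1\le2v$, and
$$\mu(B)-\nu(B)=\sum_{u\in\mathcal A}w(u)g(S(u)).$$
We expand the $r$-th power.

*Step 1: one term.* Let $(u_1,\dots,u_r)\in\mathcal A^r$ have rank $j$. Call an index $i$ *free* if $u_i$ is not in the span of the other entries, and let $k$ be the number of free indices. We claim that
$$\Big|\mathbb E\prod_{i=1}^rg(S(u_i))\Big|\le(2n^d)^r\,v^j\,h^k.\tag{3.2}$$

Choose a basis among the entries. It contains the free entries, and its other $j-k$ members span all non-free entries. Its Gram matrix has a positive integer determinant and trace at most $n^3$. The least eigenvalue is therefore at least $n^{-3(r-1)}$.

Condition on the non-free $S(u_i)$. The free $S(u_i)$ are then jointly normal. Their covariance is at least $\sigma^2I$ with $\sigma^2=n^{-3r}$, because taking a Schur complement does not decrease the least eigenvalue. We can thus split off an independent $\mathcal N(0,\sigma^2I)$ summand from each of them.

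The conditional expectation of the free factors is consequently at most $\|g*\phi_\sigma\|_\infty^k$ in absolute value. By Fourier inversion,
$$\|g*\phi_\sigma\|_\infty\le\frac{v}{(2\pi)^d}\int\frac{h^2\|\omega\|^2}{2}e^{-\sigma^2\|\omega\|^2/2}\,d\omega\le v\,d\,h^2\sigma^{-d-2}\le vh .$$
The last step uses $d\sigma^{-d-2}=\exp(n^{1-\varepsilon+o(1)})$.

The values of $S$ at the other $j-k$ basis vectors have joint density at most $n^{d(j-k)/2}$, again because the Gram determinant is at least one. The non-free factors therefore contribute at most $(2vn^{d/2})^{j-k}$. This proves (3.2).

*Step 2: summation.* A tuple is determined by the positions of a basis, the basis $\mathbf b$ itself, and $s=r-j$ elements of $\Lambda(\mathbf b)$. There are at most $2^r$ choices of positions. Put $\lambda=v/a\ge\exp(n^{2\varepsilon})$. Since $2^r(2n^d)^r=e^{o(n)}$, it suffices by (3.2) to bound, for each $j$, the sum of
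$$w(\mathbf b)\,\lambda^{-s}h^k$$
over all bases and their completions.

Let $l_0=2^{20}$ and $l_1=\lceil n^{1-2\varepsilon}\rceil$. Let $D$ be the largest integer for which $\mathbf b$ has property $\mathcal R(D,l_0)$, with $D=0$ if there is none. Put $q=l_0(D+1)$. By Lemma 3.3, the bases with a given $D$ have weight at most $e^{-3nD}$, and each has at most $(n+1)^{3qs}$ completions. There are three cases.

(i) $D>\log n$. Here $(n+1)^{3qr}\le e^{nD}$. The contribution is at most $\sum_{D>\log n}e^{-2nD}\le e^{-n\log n}$.

(ii) $D\le\log n$ and $\mathcal R(1,l_1)$ holds. Now $(n+1)^{3q}\le\lambda^{1/2}$, so there are at most $\lambda^{s/2}$ completions. By Lemma 3.3(a), the contribution is at most
$$\big(16\,l_1^{-(1-r/n)/2}\big)^n=\exp\big\{-(\tfrac12-\varepsilon+o(1))\,n\log n\big\}.$$

(iii) $D\le\log n$ and $\mathcal R(1,l_1)$ fails. Every vector in $\Lambda(\mathbf b)$ has fewer than $l_1$ nonzero coordinates. By Lemma 3.3(b), the $s$ coefficient vectors together involve at most $Dl_1+sq$ members of the basis. All other members are free, so
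$$k\ge r-Dl_1-s(q+1).$$
Since $Dl_1\le r/4$, either $k\ge r/2$ or $s\ge r/(4q+4)$. There are again at most $\lambda^{s/2}$ completions. The contribution is at most
$$\max\big\{h^{r/2},\ \lambda^{-r/(8q+8)}\big\}\le\exp(-n^{1+\varepsilon/2}).$$

Adding the three contributions proves the proposition. ∎

**Theorem 3.2 (Uniform Bound on Convex Cells).** *Assume A1. Suppose that $w\le M^{-1}\exp(-n^{1/3})$ on $\mathcal A$ and that*
$$\limsup\frac{2(d+1)\log M}{n\log n}<1 .$$
*Then $\mu(A)\le p\gamma(A)+o_{\mathbb P}(1)$, uniformly over all unions $A$ of at most $M$ closed convex sets with disjoint interiors.*

*Proof.* Choose $\varepsilon<1/10$ so that eventually $(d+1)\log M\le(\frac12-3\varepsilon)n\log n$. Put
$$R=\sqrt{d\log n},\qquad \eta=n^{-3d},\qquad v_0=\frac1{n^2M},\qquad v_1=v_0n^{-4d^2}.$$
Let $B_R$ be the closed centred ball of radius $R$. For large $n$ we have $1\le|B_R|\le n^d$, and Markov's inequality gives $\mathbb E\mu(B_R^c)\le2/\log n$.

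*Step 1: boxes.* Consider a box
$$\Pi=\{y:|\langle e_i,y\rangle-z_i|\le\rho_i\text{ for }i\le d\}\subset B_{2R},$$
where the $e_i$ are orthonormal and $|\Pi|\ge v_1$. Let $\delta_i$ be the power of two in $(\eta\rho_i/(2n),\,\eta\rho_i/n]$. Round $z_i$ and the coordinates of $e_i$ to multiples of $\delta_i$, obtaining $z_i'$ and $e_i'$. Choose a multiple $\rho_i'$ of $\delta_i$ in $[(1+\eta)\rho_i,(1+2\eta)\rho_i]$, and set
$$\Pi'=\{y\in B_{2R}:|\langle e_i',y\rangle-z_i'|\le\rho_i'\text{ for }i\le d\}.$$
On $B_{2R}$, rounding changes the $i$-th affine function by at most $(2R\sqrt d+1)\delta_i\le\eta\rho_i$. Hence
$$\Pi\subset\Pi',\qquad|\Pi'|\le(1+3\eta)^d|\Pi|.$$

We count the sets $\Pi'$. Each $\delta_i\le1$, and $\prod_i\delta_i\ge v_1(\eta/4n)^d$. So each $\delta_i$ has at most $n^2$ possible values. Given $\delta_i$, there are at most $(n/\delta_i)^{d+1}$ choices of $(e_i',z_i')$ and $3n/\eta$ choices of $\rho_i'$. The total is at most
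$$v_1^{-(d+1)}e^{O(d^3\log n)}=M^{d+1}e^{o(n)}.$$

Since $v_1=M^{-1}\exp(-n^{o(1)})$ and $2\varepsilon<1/3$, Proposition 3.1 applies to every $\Pi'$. Also $\eta^{-r}=e^{o(n)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\varepsilon n\log n+o(n)}$,
$$\mu(\Pi')\le\nu(\Pi')+\eta|\Pi'|\quad\text{for all }\Pi'.\tag{3.3}$$
From now on assume (3.3) and $\|\nu\|_\infty\le n$. By Lemma 3.2, this event has probability tending to one.

*Step 2: convex sets.* Let $K\subset B_R$ be closed and convex with $|K|\ge v_0$. John's theorem gives a point $z$ and a centred ellipsoid $E$ with $z+E\subset K\subset z+dE$.

Tile space by boxes aligned with $E$, whose side lengths are $\eta/\sqrt d$ times its semi-axes. Each box has volume at least $|K|(\eta/2d^{3/2})^d\ge v_1$. The boxes meeting $K$ lie in $K+\eta E$. This set is contained both in $B_{2R}$ and in $z+(1+\eta)(K-z)$.

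Summing over these boxes gives $\sum|\Pi'|\le(1+5d\eta)|K|$. By (3.3),
$$\mu(K)\le\nu(K)+\|\nu\|_\infty\Big(\sum|\Pi'|-|K|\Big)+\eta\sum|\Pi'|\le\nu(K)+7dn\eta|K| .$$
If $|K|<v_0$, enlarge $K$ within $B_R$ to a convex set of volume $v_0$. This gives $\mu(K)\le2nv_0$.

*Step 3: unions.* Intersect the convex sets forming $A$ with $B_R$ and add these bounds:
$$\mu(A)\le\nu(A)+7dn\eta|B_R|+2nMv_0+\mu(B_R^c).$$
The last three terms are $o_{\mathbb P}(1)$. Lemma 3.2 completes the proof. ∎

*Proof of the upper bound in Theorem 3.1.* Only part 1 with $t<\infty$ needs proof. Then eventually $\log M\le2n$, so the growth condition of Theorem 3.2 holds. Take
$$\mathcal A=\{u\in\mathcal U_0:\ w(u)\le M^{-1}\exp(-n^{1/3})\}.$$
By Lemma 3.1(a) and (b), $p\to\Phi(-t)>0$. By Lemma 3.1(c) and Theorem 3.2, uniformly over $\mathcal J\in\mathfrak J_M$,
$$1-\alpha\le\hat P(\mathcal J)\le1-p+p\gamma(\mathcal J)+o_{\mathbb P}(1).$$
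Thus $\gamma(\mathcal J^c)\le\alpha(t)+o_{\mathbb P}(1)$. Taking expectations gives the bound for invariant rules. ∎

## 4 Data-Driven Sources and Volume

### 4.1 Sources That Isolate Likely Resamples

**Proposition 4.1 (Entropy Obstruction).** *Under A1, A2 and (3.1), some invariant rule satisfies $P_n(\hat{\mathcal J}^c)\ge\alpha(t)-o_{\mathbb P}(1)$.*

*Proof.* Let $k=\lfloor(M-3)/2\rfloor$ and $\mathcal H=\{u:kw(u)\ge1\}$. Then $\#\mathcal H\le k$, and $w(\mathcal H)\to\Phi(t)$ by Lemma 3.1(b).

Fix a slab $E=\{y:|y_1|\le b\}$ and apply Lemma 3.2 with $\mathcal A=\mathcal U_0\setminus\mathcal H$. Since $h\to0$, it gives $\mu(E)=p\gamma(E)+o_{\mathbb P}(1)$. By the conditional law of large numbers,
$$\hat P\big(E\cup S(\mathcal H)\big)\ge1-\Phi(-t)\gamma(E^c)-o_{\mathbb P}(1).\tag{4.1}$$

Let $U_b$ be the union of $[-b,b]$ and the first coordinates of the points in $S(\mathcal H)$. Let $\hat b$ be the least $b\ge0$ with $\hat P\{y_1\in U_b\}>1-\alpha$. The set $U_{\hat b}$ has at most $k+1$ components. By (2.1) and Lemma 2.1, there is $\hat{\mathcal J}\in\mathfrak J_M$ inside $\{y_1\in U_{\hat b}\}$. Hence $\gamma(\hat{\mathcal J}^c)\ge2\Phi(-\hat b)$.

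Given $0<\beta<\alpha(t)$, choose $b$ with $2\Phi(-b)=\beta$. Since $\Phi(-t)\beta<\alpha$, (4.1) shows that $\hat b\le b$ with probability tending to one. ∎

### 4.2 Sources That Find a Lattice

**Proposition 4.2 (Lattice Obstruction).** *Under A1 and A2, if $\liminf\frac{2d\log M}{n\log n}>1$, then some invariant rule satisfies $P_n(\hat{\mathcal J})\to0$ in probability.*

*Proof.* Let $\tilde X$ be the $n\times d$ matrix of residuals. Its column space $W$ has dimension $d$ almost surely. Write $z=z_W+z_\perp$ for the orthogonal decomposition of $z\in\mathbb R^n$, and put
$$\delta=1/\log n,\qquad T=\sqrt d\,(\sqrt n/\delta)^{n/d}.$$
The symmetric convex set $\{z:\|z_W\|\le T,\ \|z_\perp\|\le\delta\}$ has volume at least
$$(2T/\sqrt d)^d\,(2\delta/\sqrt n)^{n-d}>2^n .$$
By Minkowski's theorem it contains a nonzero $z\in\mathbb Z^n$. Take the first one in a fixed enumeration, and define $\xi$ by $z_W=n^{-1/2}\tilde X\xi$. For every resample,
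$$\langle\xi,S(u)\rangle=\langle z,u\rangle-\langle z_\perp,u\rangle,\qquad\langle z,u\rangle\in\mathbb Z .$$

Let $U$ be the union of the intervals $[j-\sqrt\delta,j+\sqrt\delta]$ over integers $|j|\le nT$, and let $A=\{y:\langle\xi,y\rangle\in U\}$. Under $w$, the vector $u$ has mean zero and covariance at most $I$. Chebyshev's inequality gives
$$P_n^*(A)\ge1-\delta-2/n^2 .$$
Thus $\hat P(A)>1-\alpha$ with probability tending to one.

By (2.1), the set $A$ needs at most $4nT+3$ sites. This is eventually at most $M$, because
$$\log(4nT+3)=(1+o(1))\frac{n\log n}{2d}.$$
Lemma 2.1 gives $\hat{\mathcal J}\in\mathfrak J_M$ inside $A$. On the exceptional event use any region.

It remains to bound $\gamma(A)$. The matrix $\hat\Sigma=\tilde X^\top\tilde X/n$ has operator norm at most two with probability tending to one, since $\mathbb E\|\hat\Sigma-I\|_F^2=O(d^2/n)$. Also
$$\xi^\top\hat\Sigma\xi=\|z_W\|^2\ge1-\delta^2 ,$$
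so $\|\xi\|\ge1/2$ on that event. Under $\gamma$, the density $f$ of $\langle\xi,y\rangle$ is then unimodal and bounded by one. Hence $\sum_{j\in\mathbb Z}f(x+j)\le2$ for every $x$, and $\gamma(A)\le4\sqrt\delta\to0$. ∎

This completes the proof of Theorem 3.1.

**Remark 4.1.** The limits of $\overline\pi_n(M)$ do not change if $\mathcal C$ must consist of all atoms in some Euclidean ball. In (2.1), discard the slabs without $\hat P$-mass and widen the others slightly. Then shift the even sites by a common small vector orthogonal to $\xi$. The odd cells keep their support points, and their $\gamma$-mass changes arbitrarily little. A hyperplane, and hence a large sphere, now separates the odd sites from the even ones.

### 4.3 Sources of Minimum Volume

VBS suggest penalizing length when selecting the source. In fixed dimension, selection by size alone already produces the worst case.

**Proposition 4.3 (Minimum Volume).** *Assume A1, A2 and (3.1), with $d$ and $\Sigma$ fixed and $M\to\infty$. If the volume of $\hat{\mathcal J}\in\mathfrak J_M$ is within $o(1)$ of the infimum over $\mathfrak J_M$, then $P_n(\hat{\mathcal J}^c)\to\alpha(t)$ in probability.*

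*Proof.* The upper bound follows from Theorem 3.1 if $t<\infty$, and is trivial otherwise.

For the lower bound, fix $0<\beta<\alpha(t)$ and $\kappa>0$. Let $E$ be the centred ball with $\gamma(E^c)=\beta$, and let $b$ be its radius. Define $\mathcal H$ as before, now with $k=\lfloor M/(2d)\rfloor$. The argument for (4.1) applies to this $E$. Almost surely no bootstrap atom lies on $\partial E$.

Let $Y$ consist of the points of $S(\mathcal H)$ outside $E$, together with a fixed finite set outside $E$. Write $e_y=y/\|y\|$. Choose the fixed set so that the polytope $\{z:\langle e_y,z\rangle\le b\text{ for all }y\in Y\}$ has volume at most $|E|+\kappa$. On each ray from the origin, keep only the farthest point of $Y$.

Consider the Laguerre diagram of the affine functions
$$0,\qquad f_y(z)=\langle e_y,z\rangle-b,\qquad f_y(z)+\delta^2\langle e_y,z-y\rangle\pm\delta\langle e,z\rangle ,$$
where $y\in Y$ and $e$ runs through an orthonormal basis of $e_y^\perp$. It has $1+(2d-1)\#Y\le M$ sites for large $n$. Let $A$ be the union of the cells of $0$ and of the $f_y$.

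For small $\delta$, the cell of $0$ contains all bootstrap atoms in $E$. The cell of $f_y$ contains the points of $S(\mathcal H)\setminus E$ on the ray through $y$. By (4.1), $\hat P(A)>1-\alpha$ with probability tending to one.

The cell of $0$ lies in the polytope. On the cell of $f_y$ we have $b\le\langle e_y,z\rangle\le\|y\|$ and $|\langle e,z\rangle|\le\delta\|y\|$, so its volume tends to zero with $\delta$. We can therefore arrange $|A|\le|E|+2\kappa$.

By Lemma 2.1, $|\hat{\mathcal J}|\le|E|+3\kappa$ with probability tending to one. Centred balls maximize $\gamma$ for a given volume, and $\phi_1\le1$. Hence $\gamma(\hat{\mathcal J}^c)\ge\beta-3\kappa$. ∎

## 5 Conclusion and Discussion

For a normal mean with $d=n^{o(1)}$ and enough replicates, the uniform guarantee of VBS extends asymptotically to multivariate transport regions up to the threshold $\log M\sim n\min\{H,\log n/(2d)\}$. Beyond it the guarantee fails even with the exact bootstrap law.

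These thresholds are very large unless $n$ is small. In computations, the number of replicates will usually restrict $M$ first. The theorem identifies the restriction that further simulation cannot remove.

We have not treated non-normal populations, dimensions that grow like a power of $n$, or the transition window around $2d\log M=n\log n$.

## References

- Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.
- Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I. *Random Structures Algorithms* 34.
- Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19.
- Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.
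- Csörgő, S. and Totik, V. (1983). On how long interval is the empirical characteristic function uniformly consistent? *Acta Sci. Math. (Szeged)* 45.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.
- Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.
- Ferber, A., Jain, V. and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.* 31.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer.
- Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$. *Ann. Statist.* 49.
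- Holst, L. (1972). Asymptotic normality and efficiency for certain goodness-of-fit tests. *Biometrika* 59.
- Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24.
- Odlyzko, A. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* 47.
- Valvason, C. Q., del Barrio, E. and Sperlich, S. (2026). An optimal transportation approach for improved confidence intervals. arXiv:2606.22008.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Write $A=\bigcup_{i\in I}L_i$. If a cell contains no support point of $\hat P$, lower its $\psi_i$ until it first contains one, and remove $i$ from $I$ if present. This does not change the maximum at any support point, and the other cells can only shrink.

Assign each support point to a cell containing it, with index in $I$ whenever possible. To each cell that has received nothing, divert a small share of one of its support points. The resulting coupling is optimal, and its first marginal $Q$ charges every site. For small enough shares, $\{x_i:i\in I\}$ is admissible. Its region lies in $A$. ∎

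### A.2 Proof of Lemma 3.1

(a) Under $w$, $\|u\|^2$ is Pearson's statistic, with mean $n-1$ and variance at most $2n$. Also $w\{u_i+1\ge k\}\le1/k!$. Apply Chebyshev's inequality and a union bound.

(b) We use the following case of Holst (1972). Let $(N_i)$ be multinomial with $n$ trials and $n$ equally likely cells. If $f$ is non-affine and grows at most exponentially, then
$$n^{-1/2}\sum_i\big(f(N_i)-\mathbb Ef(\zeta)\big)$$
is asymptotically centred normal with variance $\operatorname{Var}f(\zeta)-\operatorname{Cov}(f(\zeta),\zeta)^2$. By Stirling's formula,
$$-\log w(u)=n+\sum_i\log(u_i+1)!+O(\log n),$$
so the claim follows with $f(k)=\log k!$.

(c) Which of $m$ given points lie in each cell is determined by the signs of at most $mM^2$ linear forms in the at most $M(d+1)$ parameters $(x_i,\psi_i)$. A system of $N$ linear forms in $D$ variables has at most $(2N+1)^D$ sign patterns, zeros included. The shatter coefficient of the class is therefore at most
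$$\mathcal S=M2^M(2mM^2+1)^{M(d+1)}.$$
Conditionally on the data, the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Theorem 3.1) bounds the expected supremum by an absolute constant times $\sqrt{\log(2\mathcal S)/m}$. This tends to zero by A2. ∎

### A.3 Proof of Lemma 3.2

For $u,u'\in\mathcal U$ put $\varrho=\langle u,u'\rangle/n$. Fix $u'\in\mathcal U_0$ and draw $u$ from $w$. Then $n\varrho$ is a sum of $n$ independent centred variables bounded by $\log n$. By Hoeffding's inequality,
$$\sum_{u,u'\in\mathcal A:\ |\varrho|>x}w(u)w(u')\le2\exp\Big(-\frac{nx^2}{2\log^2n}\Big).\tag{A.1}$$

Let $\|y\|\le R=\sqrt{d\log n}$. Since $(d+R^2)n^{-1/4}\to0$, we have $\mathbb E\phi_h(y-S(u))=(1+o(1))\phi_1(y)$, uniformly in $y$ and $u\in\mathcal U_0$.

Similarly, $\mathbb E[\phi_h(y-S(u))\phi_h(y-S(u'))]$ is the density at $(y,y)$ of a centred normal vector with covariance
$$\begin{pmatrix}\|u\|^2/n+h^2&\varrho\\ \varrho&\|u'\|^2/n+h^2\end{pmatrix}\otimes I_d .$$
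It equals $(1+o(1))\phi_1(y)^2$ if $|\varrho|\le n^{-1/4}$. It is at most one if $|\varrho|\le1/2$, and it is always at most $h^{-2d}$. By (A.1),
$$\mathbb E\nu(y)^2\le(p^2+o(1))\phi_1(y)^2+2e^{-\sqrt n/(2\log^2n)}+2h^{-2d}e^{-n/(8\log^2n)} .$$
The last two terms are $o(\phi_1(y)^2)$, because $\phi_1(y)\ge\exp(-n^{o(1)})$. Hence $\mathbb E|\nu(y)-p\phi_1(y)|=o(\phi_1(y))$ uniformly on $B_R$. Both $\nu$ and $p\gamma$ have mass $p$, and $\gamma(B_R)\to1$. Integration gives the first claim.

For the second claim, note that $\|u-u'\|^2\ge n/2$ when $u,u'\in\mathcal U_0$ and $\varrho\le1/2$. The Fourier transform of $\mu$ therefore satisfies
$$\mathbb E|\hat\mu(\omega)|^2=\sum_{u,u'\in\mathcal A}w(u)w(u')e^{-\|\omega\|^2\|u-u'\|^2/(2n)}\le e^{-\|\omega\|^2/4}+2e^{-n/(8\log^2n)} .$$
By Fourier inversion,
$$\mathbb E\|\nu\|_\infty\le(2\pi)^{-d}\int\mathbb E|\hat\mu(\omega)|\,e^{-h^2\|\omega\|^2/2}\,d\omega\le1+2h^{-d}e^{-n/(16\log^2n)}=1+o(1).\qquad∎$$

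### A.4 Proof of Lemma 3.3

(a) Let $Z\in\mathbb Z^j$ have independent coordinates distributed as $\zeta-1$. Let $\Gamma$ be a rational $D\times j$ matrix that is invertible on each of the disjoint column sets $J_1,\dots,J_l$. We first show that
$$\sup_y\mathbb P(\Gamma Z=y)\le l^{-D/2}.\tag{A.2}$$

After scaling, the columns $\Gamma_i$ are integer vectors. Put $\chi(x)=|\mathbb Ee^{2\pi ix\zeta}|=e^{-(1-\cos2\pi x)}$. Fourier inversion and Hölder's inequality give
$$\mathbb P(\Gamma Z=y)\le\int_{[0,1]^D}\prod_{i=1}^j\chi(\langle\Gamma_i,\omega\rangle)\,d\omega\le\prod_{k=1}^l\Big(\int_{[0,1]^D}\prod_{i\in J_k}\chi(\langle\Gamma_i,\omega\rangle)^l\,d\omega\Big)^{1/l}.$$
A nonsingular integer matrix preserves the uniform law on the torus. Each integral on the right thus equals $(\int_0^1\chi^l)^D$. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, we have $\int_0^1\chi^l\le l^{-1/2}$. This proves (A.2).

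By Stirling's formula, $w(u)\le3\sqrt n\prod_i\mathbb P(\zeta-1=u_i)$. At the cost of a factor $(3\sqrt n)^r\le2^n$, we may therefore let the $j\times n$ matrix $B$ with rows $b_i$ have independent entries distributed as $\zeta-1$.

Suppose a matrix $\Gamma$ witnesses $\mathcal R(D,l)$. Then the rows of $Y=\Gamma B$ lie in $\mathcal U$, and $B_J$ is invertible for some set $J$ of $j$ columns. There are at most $2^n4^{nD}$ pairs $(J,Y)$.

Fix such a pair and condition on $B_J$. This determines $\Gamma=Y_JB_J^{-1}$. If $\Gamma$ has the required submatrices, then by (A.2) the other $n-j$ columns satisfy $\Gamma B=Y$ with probability at most $l^{-D(n-j)/2}$. The total weight is at most
$$2^n\cdot2^n4^{nD}\,l^{-D(n-r)/2}\le\big(16\,l^{-(1-r/n)/2}\big)^{nD}.$$

(b) Choose vectors from $\Lambda(\mathbf b)$ successively, each differing in more than $q$ coordinates from every vector in the span of its predecessors.

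Suppose $D+1$ vectors can be chosen. Every nontrivial combination of them has more than $q$ nonzero coordinates. The matrix they form thus keeps rank $D+1$ after any $q$ columns are deleted. We can then extract $l$ disjoint invertible submatrices one after another, contradicting the failure of $\mathcal R(D+1,l)$. So the process stops after at most $D$ steps, which proves the first claim.

It follows that $\mathcal U\cap\operatorname{span}\mathbf b$ is covered by at most $n^q$ subspaces of dimension at most $D+q\le2q$. A point of such a subspace is determined by at most $2q$ suitably chosen coordinates, and on $\mathcal U$ each coordinate takes at most $n+1$ values. Hence $\#\Lambda(\mathbf b)\le(n+1)^{3q}$. ∎
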